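# Adaptive Submodular Cover at Every Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one policy for stochastic submodular cover can be near-optimal for every degree of risk aversion. Items have fixed costs and independent random states, and they are selected one by one until a submodular utility reaches a target $Q$. Let $\eta$ be the smallest gap between $Q$ and a lower utility value, and let $L=\ln(Q/\eta)+1$. The ratio $L$ is known for the expected cost and, by a different policy, for the worst-case cost. We give a single polynomial-time policy whose cost, divided by $(1+o(1))L$, is no worse than the cost of any policy under any nondecreasing convex loss. This ratio is asymptotically tight. It holds simultaneously for the mean, the worst case, every $p$-norm and every conditional value-at-risk, with no dependence on the risk level. Moreover, if some policy misses a deadline $t$ with probability $\delta$, ours misses the deadline $O(L)t$ with probability at most $4\delta$, however small $\delta$ is. For correlated states with a property that we call *risk-sensitive submodularity*, the best deadline factor is instead $\Theta(L+\ln\ln(1/\delta))$, unless P = NP.

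## 1. Introduction

Adaptive submodular cover models the purchase of uncertain resources one at a time. Each item has a known cost and a random state that is revealed on purchase. A policy keeps buying until the utility of its observations reaches a target $Q$. For example, a rescue team may deploy unreliable sensors until an area is monitored, with cost measured in time. The team cares about its mean finishing time and about the worst case. Often it cares most about something in between, such as being late at most once in a million missions.

The two extremes are well understood. Write $L=\ln(Q/\eta)+1$. For independent states, the greedy rule based on expected gains is an $L$-approximation for the expected cost (Hellerstein et al. 2021). Yuan and Tang (2023) showed that the greedy rule based on worst-case gains is an $L$-approximation for the worst-case cost. Their bound avoids the term $\ln(1/p_{\min})$ in the bound of Golovin and Krause (2011), where $p_{\min}$ is the least probability of a realization.

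Between the extremes, the best guarantee we know is the ratio $(p+1)^{1+1/p}L$ for the $p$-norm of the cost (Al-Thani et al. 2022). It deteriorates as risk aversion grows, and so do the greedy rules themselves. At tail probability $\delta$, both rules and all their interleavings can lose a factor $\Omega(\ln(1/\delta))$ even when $L=1$ (Section 6).

We show that for independent states the risk level need not enter the ratio, and the policy need not know it. Let $C(\sigma)$ be the random cost of a policy $\sigma$. We construct one policy $\hat\pi$ with the following guarantees against every $\sigma$, where $\rho=L+O(L^{2/3}\ln(2L))$.

- **All deadlines (Theorem 1).** For $0\le t<s$,
$$\Pr[C(\hat\pi)>\rho s]\le \bigl(1+O(L^{-1/3})\bigr)\frac{s}{s-t}\Pr[C(\sigma)>t].$$
- **All convex losses (Theorem 2).** For every nondecreasing convex $u$,
$$\mathbb E\,u(C(\hat\pi)/\rho)\le \mathbb E\,u(C(\sigma)).$$

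The leading term of $\rho$ is optimal unless P = NP. The blow-up as the probability factor approaches one is necessary up to a logarithm (Theorem 3). Independence is also necessary: without it, the right additional term is $\ln\ln(1/\delta)$ (Proposition 1 and Theorem 4).

The policy sets a target rate of progress and selects the item that is least risky relative to that rate. It abandons the target after falling too far behind. The main difficulty is that the same bad luck can hurt both $\hat\pi$ and $\sigma$, so the conditional failure probability of $\sigma$ may drift from $\delta$ up to a constant. We handle this by conditioning twice, first on the observations of $\hat\pi$ and then on those of $\sigma$ (Lemma 4).

**Additional related works.** Cicalese et al. (2014) and Szyfelbein (2026) approximate expected and worst-case cost simultaneously for decision trees. Tang (2022) treats the same two criteria for maximization and introduced worst-case submodularity. Swamy (2011) studies two-stage covering with a probabilistic budget constraint and also allows slack in the probability. The moment bound of Al-Thani et al. applies to all adaptive submodular functions, a larger class than ours. In particular, our results do not cover pool-based active learning in general.

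Our measure of risk is a discretized reciprocal of the riskiness index of Aumann and Serrano (2008), known in ruin theory as the adjustment coefficient. Relative gains and truncated comparison policies appear in Azar and Gamzu (2011), Im et al. (2016) and Al-Thani et al. (2022). Lemma 6 is inspired by the price accounting of Hellerstein et al. (2021).

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$.

### 2.1. Items and States

There is a set $E$ of $n$ items. Item $e$ has cost $c(e)>0$ and a random state $\Phi(e)$ in a finite set $O$. The distribution of $\Phi$ is known. Put $c(S)=\sum_{e\in S}c(e)$ and $c_{\min}=\min_e c(e)$.

A *partial realization* $\psi$ assigns states to a set $\mathrm{dom}(\psi)\subseteq E$, and we view it as a set of item–state pairs. We only consider those that agree with $\Phi$ with positive probability. Conditioning on $\psi$ means conditioning on this agreement.

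### 2.2. Policy and Risk-Sensitive Submodularity

A utility function assigns a value $f(\psi)\ge0$ to each partial realization. We assume that $f(\psi)\le f(\psi')$ whenever $\psi\subseteq\psi'$. A *policy* chooses the next unselected item from its observations so far. Given $\psi$, the gain of $e\notin\mathrm{dom}(\psi)$ is the random variable
$$\Delta(e\mid\psi)=f(\psi\cup\{(e,\Phi(e))\})-f(\psi).$$

**Definition 1 (Risk-sensitive submodularity).** The function $f$ is risk-sensitive submodular if, for all $\mu>0$, $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$,
$$\mathbb E[\exp(-\mu\Delta(e\mid\psi))\mid\psi]\le\mathbb E[\exp(-\mu\Delta(e\mid\psi'))\mid\psi'].$$

The quantity $-\mu^{-1}\ln\mathbb E\exp(-\mu\Delta)$ tends to the mean of $\Delta$ as $\mu\to0$ and to its minimum as $\mu\to\infty$. So Definition 1 implies that expected gains diminish (adaptive submodularity) and that worst-case gains diminish (worst-case submodularity).

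In *stochastic submodular cover*, the states are independent and $f$ is a submodular set function under each realization. Gains then diminish state by state, so Definition 1 holds. It also holds for independent-cascade influence maximization with full-adoption feedback. There the gain of a seed is its reach in the graph of inactive nodes, which decreases stochastically as that graph shrinks.

We assume Definition 1 throughout, and we mention independence wherever it is needed.

## 3. Problem Formulation

We assume that $f(\emptyset)<Q$ and that $f(\phi)=Q$ for every full realization $\phi$. Let $\eta>0$ be such that $f(\psi)>Q-\eta$ implies $f(\psi)=Q$. Every policy $\sigma$ runs until its utility is $Q$, and $C(\sigma)$ is its total cost. Our upper bounds are linear in the distribution of $C(\sigma)$, so it suffices to compare with deterministic policies.

For nonnegative random variables with finitely many values, write $Y\preceq Y'$ if
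$$\mathbb E(Y-a)_+\le\mathbb E(Y'-a)_+\quad\text{for all }a\ge0.$$
This is the increasing convex order. By piecewise linear interpolation, it implies $\mathbb E u(Y)\le\mathbb E u(Y')$ for all nondecreasing convex $u:[0,\infty)\to\mathbb R$. We seek an efficient policy $\hat\pi$ and a small $\rho$ with
$$C(\hat\pi)\preceq\rho\,C(\sigma)\quad\text{for every }\sigma.$$

We use three elementary facts.

- **(F1)** If $\kappa\ge1$ and $\mathbb E(Y-a)_+\le\kappa\,\mathbb E(Y'-a)_+$ for all $a\ge0$, then $Y\preceq\kappa Y'$. Indeed, $\mathbb E(Y-a)_+\le\mathbb E(Y-a/\kappa)_+\le\mathbb E(\kappa Y'-a)_+$.
- **(F2)** If $Y_1\preceq\kappa_1Y$ and $Y_2\preceq\kappa_2Y$, then $Y_1+Y_2\preceq(\kappa_1+\kappa_2)Y$. To see this, split $a$ in the proportion $\kappa_1:\kappa_2$.
- **(F3)** $(\theta z-a)_+\le\theta(z-a)_+$ for $\theta\in[0,1]$ and $a\ge0$.

When $f(\psi)<Q$, define the *relative gain*
$$X(e\mid\psi)=\frac{\Delta(e\mid\psi)}{Q-f(\psi)}\in[0,1].$$
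The following bound is standard.

**Lemma 1.** *In every run of every policy, the realized relative gains sum to at most $L$.*

*Proof:* Let $R_i$ be $Q$ minus the utility after $i$ steps. A step other than the last has relative gain $1-R_i/R_{i-1}\le\ln(R_{i-1}/R_i)$. The residual before the last step is at least $\eta$, so these terms sum to at most $\ln(Q/\eta)$. The last step contributes $1$. $\Box$

## 4. Algorithm Design and Analysis

Fix $\varepsilon\in(0,1/2]$. For integers $j,k\ge0$ put
$$q=1+\varepsilon,\qquad B_j=q^jc_{\min},\qquad \lambda_k=2^k\varepsilon,$$
$$K=3+\varepsilon^{-1}\ln(1+\varepsilon^{-3}),\qquad H=(K+1)(1+1/\varepsilon).$$
At *level* $j$, the policy aims to pay $B_j$ per unit of relative gain.

**Definition 2 (Safety and grade).** An item $e\notin\mathrm{dom}(\psi)$ is $(B,\lambda)$-safe at $\psi$ if
$$\mathbb E\bigl[\exp\bigl(\lambda(c(e)/B-X(e\mid\psi))\bigr)\bigm|\psi\bigr]\le1.$$
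The grade at level $j$ of a $(B_j,\lambda_0)$-safe item is the supremum of the $k$ for which it is $(B_j,\lambda_k)$-safe.

By Jensen's inequality, a $(B,\lambda)$-safe item is safe for every smaller positive $\lambda$, and it satisfies $c(e)\le B$. The grade is infinite exactly when $X(e\mid\psi)\ge c(e)/B_j$ in every possible state. Thus an infinite grade is a condition on the worst-case density used by Yuan and Tang, while safety at $\lambda_0$ is close to a condition on the expected density.

> **Algorithm 1. Least-Risk Greedy Policy $\hat\pi$**
>
> 1. Set $\psi=\emptyset$, and $Z_j=0$ for all $j$.
> 2. While $f(\psi)<Q$:
>    - Let $j$ be the smallest level such that $Z_j<K$ and some item is $(B_j,\lambda_0)$-safe at $\psi$.
>    - Select an item $e$ of largest grade at level $j$, breaking ties by a fixed order.
>    - Observe $\Phi(e)$ and the relative gain $x$.
>    - Update $Z_j\leftarrow Z_j+c(e)/B_j-x$ and $\psi\leftarrow\psi\cup\{(e,\Phi(e))\}$.

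The counter $Z_j$ is the deficit of level $j$. We say that level $j$ *closes* when $Z_j\ge K$. A closed level is never used again.

Let $N\le n$ be the number of steps, and let $\psi_i$ be the observation after $i$ steps. Step $i$ has item $e_i$, level $j_i$ and relative gain $x_i$. Its grade is that of $e_i$ at level $j_i$. The item, level and grade are all determined by the first $i-1$ steps. Put
$$b_i=B_{j_i},\qquad b^*=\max_i b_i,\qquad d_i=c(e_i)/b_i-x_i.$$

Fix a comparison policy $\sigma$ and write $C=C(\sigma)$. Its *$t$-truncation* halts before any selection that would take its cost above $t$.

Conditional on $\psi$, run this truncation from the beginning, and add its observations outside $\mathrm{dom}(\psi)$ to $\psi$ one at a time. We call the resulting sequence $\psi=\psi^0\subset\psi^1\subset\cdots$ the *$t$-continuation of $\psi$*. The next item added, if any, is determined by $\psi^r$. Conditioning on the sequence up to $\psi^r$ is the same as conditioning on $\psi^r$. The added items cost at most $\min\{C,t\}$, and the final utility is $Q$ whenever $C\le t$.

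Our first technical result says that when no item is safe, every policy is at risk.

**Lemma 2.** *Suppose that $f(\psi)<Q$ and no item is $(B,\lambda)$-safe at $\psi$, where $\lambda>0$. Then for $0\le t<B$,*
$$\Pr[C>t\mid\psi]\ge(1-t/B)\exp(-\lambda).$$

*Proof:* Put $R=Q-f(\psi)$, $\alpha=t/B$ and $D=\Pr[C>t\mid\psi]$. Along the $t$-continuation, let
$$M_r=\exp\left(\frac{\lambda}{B}\,c\bigl(\mathrm{dom}(\psi^r)\setminus\mathrm{dom}(\psi)\bigr)-\frac\lambda R\bigl(f(\psi^r)-f(\psi)\bigr)\right).$$
If the next item is $e$, Definition 1 with $\mu=\lambda/R$ gives
$$\mathbb E[M_{r+1}/M_r\mid\psi^r]\ge\mathbb E\bigl[\exp\bigl(\lambda(c(e)/B-X(e\mid\psi))\bigr)\bigm|\psi\bigr]>1.$$
So $M$ is a submartingale that starts at $1$. Its final value is at most $\exp(\lambda\alpha)$, and at most $\exp(\lambda\alpha-\lambda)$ when $C\le t$. Hence $1\le\exp(\lambda\alpha)\bigl(D+(1-D)\exp(-\lambda)\bigr)$. Rearranging,
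$$D\ge\exp(-\lambda)\,\frac{\exp(\lambda(1-\alpha))-1}{1-\exp(-\lambda)}\ge(1-\alpha)\exp(-\lambda).\qquad\Box$$

**Lemma 3.** *Algorithm 1 is well defined and uses no level beyond the first with $B_j>c(E)$. In every run,*
$$C(\hat\pi)\le\sum_i x_ib_i+Hb^*\le(L+H)b^*.$$

*Proof:* Let $B_j>c(E)$. Lemma 2 with $t=c(E)$ shows that, as long as $f(\psi)<Q$, a $(B_j,\lambda)$-safe item exists for every $\lambda$. There are finitely many items, so one of them has infinite grade. A step of infinite grade has $d_i\le0$. Thus level $j$ never closes and is always eligible.

Every $d_i$ is at most $1$, so every deficit stays below $K+1$. Using the final deficits,
$$C(\hat\pi)=\sum_i(x_i+d_i)b_i=\sum_ix_ib_i+\sum_{j:B_j\le b^*}Z_jB_j.$$
Now apply $\sum_{j:B_j\le b^*}B_j\le(1+1/\varepsilon)b^*$ and Lemma 1. $\Box$

The next lemma is the core of the analysis. Its bound is proportional to the failure probability of $\sigma$, with no additive error.

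**Lemma 4.** *If the states are independent, then for $0\le t<B_j$,*
$$\Pr[\text{level }j\text{ closes}]\le\frac{\varepsilon^3}{1-t/B_j}\Pr[C>t].$$

*Proof:* Put $\alpha=t/B_j$. If level $j$ closes, one of its steps has finite grade. Let $A_k$ be the event that level $j$ closes and the least grade among its steps is $k$.

Fix $k\ge0$. Let $\tau_k$ be the least $i$ such that step $i+1$ has level $j$ and grade at most $k$, with $\tau_k=\infty$ if there is none. This is a stopping time. Let $I=\mathbf 1\{\tau_k<\infty\}$. Define
$$W_i=\exp\Bigl(\lambda_k\sum d_r\Bigr),$$
where the sum is over the steps $r\le i$ of level $j$ and grade at least $k$. These steps select $(B_j,\lambda_k)$-safe items, so $W$ is a supermartingale. On $A_k$ we have $I=1$ and $W_N\ge\exp(\lambda_kK)$. Optional stopping gives
$$\Pr[A_k]\le\exp(-\lambda_kK)\,\mathbb E[IW_N]\le\exp(-\lambda_kK)\,\mathbb E[IW_{\tau_k}].\tag{1}$$

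*Conditioning on the observations of $\hat\pi$.* The policy selects an item of largest grade. So when $I=1$, no item is $(B_j,2\lambda_k)$-safe at $\psi_{\tau_k}$. By Lemma 2,
$$\Pr[C>t\mid\psi_{\tau_k}]\ge(1-\alpha)\exp(-2\lambda_k)\quad\text{when }I=1.\tag{2}$$
The variable $IW_{\tau_k}$ is determined by the history up to $\tau_k$. Therefore
$$\mathbb E[IW_{\tau_k}]\le\frac{\exp(2\lambda_k)}{1-\alpha}\,\mathbb E\bigl[IW_{\tau_k}\mathbf 1\{C>t\}\bigr].\tag{3}$$

*Conditioning on the observations of $\sigma$.* Let $\chi$ be the final observation of the $t$-truncation of $\sigma$. It determines whether $C>t$, and $c(\mathrm{dom}(\chi))\le t$. A given value of $\chi$ occurs exactly when $\Phi$ agrees with it. So conditional on $\chi$, the states outside $\mathrm{dom}(\chi)$ are independent and keep their original distributions.

Define $W'$ like $W$, but omit the steps whose item lies in $\mathrm{dom}(\chi)$. Given $\chi$ and the earlier steps, each remaining factor still has expectation at most $1$. Thus $W'$ is a nonnegative supermartingale conditional on $\chi$. The omitted factors have product at most $\exp(\lambda_kt/B_j)\le\exp(\lambda_k)$. Hence
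$$\mathbb E[IW_{\tau_k}\mid\chi]\le\exp(\lambda_k)\,\mathbb E[IW'_{\tau_k}\mid\chi]\le\exp(\lambda_k).\tag{4}$$

Together, (1), (3) and (4) give
$$\Pr[A_k]\le\frac{\exp(-\lambda_k(K-3))}{1-\alpha}\Pr[C>t].$$
Finally, $\sum_{k\ge0}\exp(-\lambda_k(K-3))\le\sum_{m\ge1}(1+\varepsilon^{-3})^{-m}=\varepsilon^3$. $\Box$

**Lemma 5.** *If the states are independent, then for $0\le t<s$,*
$$\Pr[b^*>qs]\le(1+2\varepsilon)\frac{s}{s-t}\Pr[C>t].$$

*Proof:* If $s<c_{\min}$, then $\Pr[C>t]=1$ and there is nothing to prove. Otherwise choose $j$ with $s\le B_j\le qs$. If $b^*>B_j$, then either level $j$ closes, or $\hat\pi$ reaches an observation with $f<Q$ at which no item is $(B_j,\varepsilon)$-safe.

At the first such observation, Lemma 2 shows that $C>t$ has conditional probability at least $(1-t/s)\exp(-\varepsilon)$. So such an observation is reached with probability at most $\exp(\varepsilon)\frac{s}{s-t}\Pr[C>t]$. Add the bound of Lemma 4 and use $\exp(\varepsilon)+\varepsilon^3\le1+2\varepsilon$. $\Box$

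Our approximation ratio is
$$\rho=q^3\bigl((1+\varepsilon q^2)L+1/\varepsilon\bigr)+12H=(1+O(\varepsilon))L+O\bigl(\varepsilon^{-2}\ln(1/\varepsilon)\bigr).$$
The choice $\varepsilon=1/(2\lceil L^{1/3}\rceil)$ gives $\rho=L+O(L^{2/3}\ln(2L))$. All implied constants are absolute.

**Theorem 1.** *If the states are independent, then for every policy $\sigma$ and all $0\le t<s$,*
$$\Pr[C(\hat\pi)>\rho s]\le(1+2\varepsilon)\frac{s}{s-t}\Pr[C(\sigma)>t].$$
*In particular, $\Pr[C(\hat\pi)>2\rho t]\le4\Pr[C(\sigma)>t]$ for every $t>0$.*

*Proof:* We have $\rho\ge q(L+H)$. By Lemma 3, $C(\hat\pi)>\rho s$ implies $b^*>qs$. Apply Lemma 5. $\Box$

Integrating Theorem 1 gives the ratio $O(L)$ for all convex losses. The sharp leading constant needs one more lemma. Define the *price* before step $i$ as
$$P_i=\min_{e\notin\mathrm{dom}(\psi_{i-1})}\frac{c(e)}{\mathbb E[X(e\mid\psi_{i-1})\mid\psi_{i-1}]}.$$
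It is at least $c_{\min}$. It is finite because a safe item has positive expected gain.

**Lemma 6.** *If the states are independent, then for every $a\ge0$,*
$$\mathbb E\sum_ix_i(P_i-a)_+\le(L+1/\varepsilon)\,\mathbb E(qC-a)_+.$$

*Proof:* Fix a step $i$, and write $\psi=\psi_{i-1}$ and $P=P_i$. Expected gains diminish. So each item $e$ added in the $t$-continuation of $\psi$ has conditional expected gain at most $(Q-f(\psi))c(e)/P$. Summing over the continuation gives
$$P\cdot\Pr[C\le t\mid\psi]\le\mathbb E[\min\{C,t\}\mid\psi].$$
Also $t\Pr[C>t\mid\psi]\le\mathbb E[\min\{C,t\}\mid\psi]$. With $t=P/\varepsilon$, these inequalities give $P\le q\,\mathbb E[\min\{C,P/\varepsilon\}\mid\psi]$. By Jensen's inequality,
$$(P_i-a)_+\le\mathbb E[Y_i\mid\psi_{i-1}],\qquad\text{where }Y_i=\bigl(q\min\{C,P_i/\varepsilon\}-a\bigr)_+.$$
Let $\bar x_i=\mathbb E[x_i\mid\psi_{i-1}]$. Then
$$\mathbb E\sum_ix_i(P_i-a)_+=\mathbb E\sum_i\bar x_i(P_i-a)_+\le\mathbb E\sum_i\bar x_iY_i.$$

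Put $Y=(qC-a)_+$. By (F3), $Y_i\le Y\min\{1,P_i/(\varepsilon C)\}$. Now condition on the final observation $\chi$ of the untruncated policy $\sigma$, which fixes $C$ and $Y$.

Since $\bar x_iP_i\le c(e_i)$, the steps with $e_i\in\mathrm{dom}(\chi)$ contribute at most $Yc(\mathrm{dom}(\chi))/(\varepsilon C)=Y/\varepsilon$ to $\sum_i\bar x_iY_i$. For the other steps, independence gives $\bar x_i=\mathbb E[x_i\mid\psi_{i-1},\chi]$. By Lemma 1, their conditional expected contribution is at most $LY$. Average over $\chi$. $\Box$

We can now prove the main theorem.

**Theorem 2.** *If the states are independent, then $C(\hat\pi)\preceq\rho\,C(\sigma)$ for every policy $\sigma$. Consequently,*
$$\mathbb E\,u(C(\hat\pi)/\rho)\le\mathbb E\,u(C(\sigma))$$
*for every nondecreasing convex $u:[0,\infty)\to\mathbb R$.*

*Proof:* By Lemma 3, $C(\hat\pi)\le V+Hb^*$, where $V=\sum_ix_ib_i$.

Lemma 5 with $s=2t$ gives $\Pr[b^*>3t]\le4\Pr[C>t]$ for $t>0$. Integrating, $\mathbb E(b^*-a)_+\le4\,\mathbb E(3C-a)_+$ for $a\ge0$. So (F1) gives
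$$b^*\preceq12C.\tag{5}$$

To bound $V$, fix $a\ge0$. Lemma 1 implies
$$L(V/L-a)_+\le\sum_ix_i(b_i-a)_+.\tag{6}$$
We divide the steps into two cases.

**Case 1:** $j_i=0$, or no item is $(b_i/q,\varepsilon)$-safe at $\psi_{i-1}$. We claim that $b_i\le q^2P_i$. This is clear if $j_i=0$. Otherwise take any unselected $e$, and let $X=X(e\mid\psi_{i-1})$. With expectations conditional on $\psi_{i-1}$, convexity on $[0,1]$ and the failure of safety give
$$1-(1-\exp(-\varepsilon))\,\mathbb EX\ \ge\ \mathbb E\exp(-\varepsilon X)\ >\ \exp(-\varepsilon qc(e)/b_i)\ \ge\ 1-\varepsilon qc(e)/b_i.$$
Since $1-\exp(-\varepsilon)\ge\varepsilon/q$, we get $\mathbb EX\le q^2c(e)/b_i$, which proves the claim. By Lemma 6 at $a/q^2$, the expected contribution of these steps to (6) is at most
$$(L+1/\varepsilon)\,\mathbb E(q^3C-a)_+.$$

**Case 2:** Case 1 does not apply. Then level $j_i-1$ is closed. By Lemma 1, these steps contribute at most
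$$L\sum_j(qB_j-a)_+\mathbf 1\{\text{level }j\text{ closes}\}.$$
Lemma 4 with $t=B_j/q$ bounds the closing probability by $\varepsilon^2q\Pr[B_j<qC]$. Using (F3), the expected contribution is at most
$$L\varepsilon^2q\,\mathbb E\Bigl[(q^2C-a)_+\sum_{j:B_j<qC}\frac{B_j}{qC}\Bigr]\le L\varepsilon q^2\,\mathbb E(q^3C-a)_+.$$

Adding the two cases and applying (F1) to $V/L$ gives
$$V\preceq q^3\bigl((1+\varepsilon q^2)L+1/\varepsilon\bigr)C.$$
Combine this with (5) using (F2). $\Box$

For $\delta\in(0,1]$, the conditional value-at-risk is
$$\mathrm{CVaR}_\delta(Y)=\min_{a\ge0}\{a+\mathbb E(Y-a)_+/\delta\}.$$
It is the mean of the worst $\delta$-fraction of outcomes (Rockafellar and Uryasev 2000). Theorem 2 immediately gives the following.

**Corollary 1.** *For independent states, $\hat\pi$ is simultaneously a $\rho$-approximation for the $p$-norm of the cost for every $p\in[1,\infty]$, and for $\mathrm{CVaR}_\delta$ for every $\delta\in(0,1]$.*

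**Running time.** Take the data and $\varepsilon$ to be rational. By Lemma 3, there are $O(\varepsilon^{-1}\ln(2c(E)/c_{\min}))$ relevant levels. An infinite grade is detected by inspecting the states of the item. If the grade is finite, some state of probability $p_0>0$ has $c(e)/B_j-X=z>0$, and safety forces $\lambda\le\ln(1/p_0)/z$. Since $\lambda_k$ doubles, only polynomially many values of $k$ need testing. The policy therefore uses polynomially many operations and evaluations of $f$.

Exact exponentials are not needed. Check $c(e)\le B_j$ exactly, and test $k=0,1,\dots$ until the first rejection. It suffices that a test accepts only when the expectation in Definition 2 is at most $1+1/n$, and rejects only when it exceeds $1$. Then (1) and (4) each lose a factor of at most $(1+1/n)^n$. Raising $K$ to $\lceil K+2/\varepsilon\rceil$ absorbs both factors and leaves the asymptotic form of $\rho$ unchanged.

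**Tightness of Our Results:** For every fixed $\gamma>0$, it is NP-hard to approximate set cover on $M$ elements within $(1-\gamma)\ln M$ (Dinur and Steurer 2014). Set cover is a deterministic special case with $Q=M$ and $\eta=1$. So the leading term of $\rho$ is optimal, even for any single objective in Corollary 1.

Next let $\gamma\in(0,1]$, and apply Theorem 1 with $\varepsilon=\gamma/8$ and $s=(1+2/\gamma)t$. The probability factor becomes $1+\gamma$, and the deadline factor is $O(L/\gamma)$ for large $L$. The next theorem, proved in the appendix, shows that this is optimal up to $\ln(1/\gamma)$. In particular, some slack in the probability is unavoidable.

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. Fix $\gamma\in(0,1/4]$ and a possibly randomized policy $\pi$ that accesses $f$ through polynomially many value queries. There are instances of stochastic submodular cover with arbitrarily large $L$ on which, for some $\sigma$ and $t$,*
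$$\Pr\Bigl[C(\pi)>\frac{\kappa L}{\gamma\ln(1/\gamma)}\,t\Bigr]>(1+\gamma)\Pr[C(\sigma)>t].$$

### 4.1. Risk-sensitive submodularity alone is not sufficient

Independence cannot be dropped from Theorem 1, even when $L=1$.

**Proposition 1.** *Fix $\beta\ge1$ and $\gamma\in(0,1)$. Consider risk-sensitive submodular instances with $Q=\eta=1$, given together with $t$ and $\delta\le1/3$ such that some $\sigma$ has $\Pr[C(\sigma)>t]\le\delta$. Unless P = NP, no deterministic polynomial-time policy $\pi$ always satisfies*
$$\Pr[C(\pi)>(1-\gamma)\,t\ln\ln(1/\delta)]\le\beta\delta.$$

*Proof:* Take a set cover instance with $M$ elements and optimum $t$. We can try all values of $t$. Put $\omega=\lfloor\beta\rfloor+2$, $\delta=\omega^{-M}$ and $D=(1-\gamma)t\ln\ln(1/\delta)$.

Give each element an independent bit that is $0$ with probability $1/\omega$. Each set becomes a unit-cost item whose state is the OR of its bits. Add a backup item of cost greater than $D$ whose state is always $1$. Let $f$ indicate that a $1$ has been observed.

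After observing only zeros, a set with $m$ uncovered elements has gain $1$ with probability $1-\omega^{-m}$. After observing a $1$, all gains vanish. So gains decrease stochastically, Definition 1 holds, and the conditional distributions of gains are easy to compute.

Selecting an optimal cover and then the backup exceeds cost $t$ with probability $\delta$. Now simulate $\pi$, answering $0$ for as long as its cost stays at most $D$. If the selected sets miss an element, this history has probability at least $\omega\delta>\beta\delta$, and it forces $C(\pi)>D$. So the selected sets form a cover of size at most $(1-\gamma)(\ln M+\ln\ln\omega)t$. This contradicts the hardness of set cover. $\Box$

## 5. Cover Problem with Correlated States

We now match Proposition 1 up to a constant factor. The prior may be arbitrary, provided that Definition 1 holds. For the running time, we assume access to the conditional distribution of each item's gain.

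**Design of the policy.** Given $\delta_0\in(0,1/3]$, let $m$ be the least positive integer with $\lambda_m\ge\ln(1/\delta_0)$. Let $\hat\pi'$ be Algorithm 1 with the closing threshold $K$ replaced by $mK+1$. Put
$$\rho'=q\bigl(L+(mK+2)(1+1/\varepsilon)\bigr).$$
For fixed $\varepsilon$, this is $(1+\varepsilon)L+O(\ln\ln(1/\delta_0))$.

**Theorem 4.** *If $f$ is risk-sensitive submodular, then for every policy $\sigma$ and all $0\le t<s$,*
$$\Pr[C(\hat\pi')>\rho's]\le(1+2\varepsilon)\frac{s}{s-t}\Pr[C(\sigma)>t]+\delta_0.$$

*Proof:* Lemmas 2 and 3 do not use independence, and the latter now gives $C(\hat\pi')\le\rho'b^*/q$. The proof of Lemma 5 uses independence only through Lemma 4. So it suffices to prove the bound of Lemma 4 with $\delta_0$ added.

Fix $j$ and $t<B_j$. Define $\alpha$ and $\tau_k$ as in that lemma, and put $\tau_{-1}=\infty$. Then $\tau_{m-1}\le\dots\le\tau_0$. Divide the steps of level $j$ into blocks.

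- The initial block contains the steps $i\le\tau_{m-1}$. They have grade at least $m$.
- For $0\le k<m$, block $k$ contains the steps with $\tau_k<i\le\tau_{k-1}$. They have grade at least $k$.

If the level closes, then either the $d_i$ in the initial block sum to at least $1$, or those in some block $k$ sum to at least $K$.

By safety, $\exp(\lambda_m\sum d_i)$ over the initial block has expectation at most $1$. The first event thus has probability at most $\exp(-\lambda_m)\le\delta_0$.

Block $k$ is empty unless $\tau_k<\infty$. The same argument, started at $\tau_k$, bounds the probability of its event by
$$\exp(-\lambda_kK)\Pr[\tau_k<\infty]\le\frac{\exp(-\lambda_k(K-2))}{1-\alpha}\Pr[C>t].$$
Here we used (2), which does not require independence. The sum over $k$ is at most $\varepsilon^3\Pr[C>t]/(1-\alpha)$. $\Box$

Taking $\varepsilon=1/2$, $s=2t$ and $\delta_0=\delta$ gives failure probability at most $5\delta$ with deadline factor $O(L+\ln\ln(1/\delta))$. Set cover and Proposition 1 show that both terms are necessary unless P = NP.

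## 6. Performance Evaluation

We report no simulations. Instead we compare the policies on a family that can be evaluated by hand.

Let $Q=\eta=1$, and let the target be reached when any selected item succeeds. For an integer $m\ge4$, take the following independent items:

- $m$ items of cost $1$, each failing with probability $1/2$;
- one item of cost $3$, failing with probability $4^{-m}$;
- one item of cost $m$ that never fails.

Put $\delta=2^{-m}$. The policy that tries the item of cost $3$ and then the sure item has $\mathrm{CVaR}_\delta\le3+m2^{-m}\le4$. By Corollary 1, the $\mathrm{CVaR}_\delta$ of $\hat\pi$ is bounded by an absolute constant.

The expected-gain greedy rule prefers the unit-cost items while any remain. The worst-case greedy rule prefers the sure item. Any policy that follows one of these two rules at each step pays at least $m$ when all unit-cost items fail. This event has probability $\delta$, so the $\mathrm{CVaR}_\delta$ of such a policy is at least $m=\log_2(1/\delta)$.

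## 7. Appendix

**Proof of Theorem 3.** We hide a small set inside an otherwise symmetric function, in the manner of Mirrokni et al. (2008). The notation in this proof is local.

Choose $d\ge1$ larger than the degree of the policy's query bound, and a multiple $k$ of $10$ with $k>2d$. Then choose integers $A$, $h$ and $\nu$ in this order, each sufficiently large in terms of $\gamma$ and the earlier choices. The number of queries is $O(\nu^d)$.

*Items.* All states are independent.

- For each $(a,v)\in[k]\times[\nu]$ there is a *small* item of color $a$. It costs $1/k$, and its state is uniform in $[h]$.
- For each $w\in[h]^k$ there is a *large* item. It costs $1$ and is active with probability $3\gamma$.
- There is a backup item of cost $A+1$.

A hidden set $Y$ contains one small item of each color, chosen uniformly and independently.

*Utility.* Given $\psi$ and $w$, let $S_w$ be the set of observed small items $(a,v)$ whose state is $w_a$. With $x=|S_w|/k$ and $y=|S_w\cap Y|/k$, put
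$$F_w=\Bigl((2-x)_+^2-(y-\tfrac12)_+^2-\tfrac34\Bigr)_+.$$
Let $\ell$ be the number of observed small items, and define
$$r(\psi)=(1-\gamma/k)^{\ell}\prod_{w\text{ observed active}}\frac{\gamma F_w}{20}.$$
If the backup has been selected, set $r(\psi)=0$ instead. For a threshold $\theta\in(0,1)$ chosen below, let $f=1-\max\{r,\theta\}$ and $Q=1-\theta$.

*Submodularity.* Fix a realization. Truncation preserves monotone submodularity, so it suffices to show that $r$ is nonincreasing and supermodular.

The function $F_w$ is nonincreasing, is at most $13/4$, and drops by at most $5/k$ per small item. Adding a member to $S_w$ moves $(x,y)$ by $(1,0)/k$ or $(1,1)/k$. While $x\le2$, the mixed second differences of $(2-x)^2$ equal $2/k^2$, and those of $(y-\frac12)_+^2$ are at most $2/k^2$. So the expression inside $F_w$ is nonincreasing and supermodular there, and so is its positive part. Since $F_w=0$ for $x\ge1.2$, it is supermodular everywhere.

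Clearly $r$ is nonincreasing. We check the supermodular inequality for each pair of added items.

- It is immediate if one item is the backup or an inactive large item.
- For two small items, it holds because a product of nonnegative nonincreasing supermodular functions is supermodular.
- For two active large items with factors $z_1,z_2$, it reduces to $(1-z_1)(1-z_2)\ge0$.
- Take one small item and one active large item, and assume $r>0$. The small item alone multiplies $r$ by some $p\le1-\gamma/k$. Let $z$ and $z'$ be the factors of the large item before and after the small item is added. Then $z\le1/2$ and $z-z'\le\gamma/(4k)\le(1-p)/4$. Hence $z-pz'=(1-p)z+p(z-z')\le1-p$, which is the required inequality.

*Choice of $\theta$ and $\eta$.* Define $\theta_0$ by
$$2\theta_0=\exp(-2\gamma A)\,(0.003\gamma)^{6\gamma A}.$$
A value $r\ge\theta_0$ is determined by an integer $\ell\le(k/\gamma)\ln(1/\theta_0)$ and a multiset of at most $\ln(1/\theta_0)$ factors. These factors come from a fixed set of $O(k^2)$ numbers. So for fixed $k$ and $\gamma$, all such values lie in a set whose size $M$ is polynomial in $A$. This set does not depend on $h$, $\nu$ or $Y$.

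Put $\eta=\theta_0/(M+1)$. There is a $\theta\in[\theta_0,2\theta_0)$ such that none of these values lies in $(\theta,\theta+\eta)$. Then $f>Q-\eta$ implies $f=Q$. As $A\to\infty$,
$$L=(1+o(1))\ln(1/\theta_0)=\Theta(\gamma A\ln(1/\gamma)),\tag{7}$$
with absolute constants in the last expression.

*A good policy.* Let $\sigma$ select $Y$, then the large item $w$ given by the observed states, and then the backup, stopping once the target is reached. If $w$ is active, then $x=y=1$ and $F_w=0$. Hence $\Pr[C(\sigma)>2]\le1-3\gamma$.

*The given policy.* Let $f_0$ be obtained by deleting the term in $y$ from every $F_w$. It does not depend on $Y$. A query distinguishes $f$ from $f_0$ only if some $w$ has $|S_w|<2k$ and $|S_w\cap Y|>k/2$. For a fixed query, this has probability at most $h^k4^k\nu^{-k/2}$.

Apply a union bound along the run of $\pi$ on $f_0$, counting its successive observations as queries. Since $k>2d$ and $\nu$ is large, the runs on $f$ and $f_0$ coincide except with probability $\gamma/3$.

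Consider the run on $f_0$ up to cost $A$. It selects at most $Ak$ small items and at most $A$ large items.

- For a fixed $w$, each new small item joins $S_w$ with conditional probability $1/h$. So some $|S_w|$ reaches $1.1k$ with probability at most $h^k2^{Ak}h^{-1.1k}$. This is at most $\gamma/3$ for large $h$.
- By Chebyshev's inequality, more than $6\gamma A$ selected large items are active with probability at most $1/(3\gamma A)$. This is at most $\gamma/3$ for large $A$.

Outside these two events, every $F_w$ in the definition of $f_0$ is at least $0.9^2-0.75=0.06$. Then $r\ge2\theta_0>\theta$, so the target has not been reached. Therefore, for some choice of $Y$,
$$\Pr[C(\pi)>A]\ge1-\gamma>(1+\gamma)(1-3\gamma)\ge(1+\gamma)\Pr[C(\sigma)>2].$$
The theorem follows from (7) with $t=2$. $\Box$

## References

Al-Thani H, Cui Y, Nagarajan V (2022) Minimum cost adaptive submodular cover. arXiv:2208.08351, revised version.

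Aumann RJ, Serrano R (2008) An economic index of riskiness. *Journal of Political Economy* 116(5).

Azar Y, Gamzu I (2011) Ranking with submodular valuations. *SODA*.

Cicalese F, Laber E, Saettler AM (2014) Diagnosis determination: Decision trees optimizing simultaneously worst and expected testing cost. *ICML*.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *STOC*.

Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42:427–486.

Hellerstein L, Kletenik D, Parthasarathy S (2021) A tight bound for stochastic submodular cover. *JAIR* 71:347–370.

Im S, Nagarajan V, van der Zwaan R (2016) Minimum latency submodular cover. *ACM Transactions on Algorithms* 13(1).

Mirrokni V, Schapira M, Vondrák J (2008) Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*.

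Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk* 2(3).

Swamy C (2011) Risk-averse stochastic optimization: Probabilistically-constrained models and algorithms for black-box distributions. *SODA*. See also arXiv:0805.0389.

Szyfelbein M (2026) Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036.

Tang S (2022) Robust adaptive submodular maximization. *INFORMS Journal on Computing*. arXiv:2107.11333.

Yuan J, Tang S (2023) Worst-case adaptive submodular cover. *AAMAS*. arXiv:2210.13694.
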